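\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\oh}{\overline{h}}
\newcommand{\og}{\overline{g}}
\newcommand{\of}{\overline{f}}
\newcommand{\oF}{\overline{F}}

\begin{document}
\title{A Short Proof of a Corrected Functional Central Limit Theorem\\ for Two Timescale Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Faizal and Borkar stated a functional central limit theorem for two timescale stochastic approximation with martingale and Markov noise. In it, both fluctuations are scaled by the square root of the fast step size, and the slow iterate need not converge. We identify the limit by a short argument, using one change of variables, one second moment bound and the martingale invariance principle. The limit differs from the one originally printed: given the position of the slow iterate, the fast fluctuation is a stationary Ornstein--Uhlenbeck process, and the slow fluctuation vanishes. An example shows that the corrections are necessary.
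\end{abstract}

\section{Introduction}

The method of \citet{RM} finds a zero of a vector field by taking small steps along noisy evaluations of it. If the step sizes are read as increments of time, the iterates follow an ordinary differential equation (o.d.e.). In the two timescale version \citep{B97}, one group of coordinates takes much smaller steps than the other. The fast group then stays near an equilibrium that depends on the slow group, while the slow group follows a reduced o.d.e.

A functional central limit theorem (FCLT) describes the rescaled errors in this picture. \citet[Theorem 3]{FB} stated one in considerable generality. The noise may include a Markov chain controlled by the iterates, and the reduced o.d.e.\ need not have a stable equilibrium. Our purpose is to give a short proof in this generality.

The statement has to be corrected first. Two of its printed hypotheses contradict each other, so that, read literally, it holds vacuously. When either of the two is relaxed in the natural way, its limit equations are false (Section~\ref{sec:example}). What we prove, in Theorem~\ref{thm:main}, is tightness and a complete description of the limit points for the same processes, with the same scalings, under weaker hypotheses that are consistent.

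The proof rests on a change of variables that removes both the Markov noise and the first order effect of the fast error on the slow iterate. A single second moment bound then controls all remainders. The slow limit follows from Gronwall's inequality. The fast fluctuation is, up to a negligible error, a continuous function of its initial data and a martingale, which gives tightness and the limit together. This replaces the fourth moment bounds on fluctuations, products of random matrices, Kolmogorov tightness estimates and martingale problems of the original argument.

\subsection{Prior work}

Central limit theorems at an equilibrium are due to \citet{KT} for linear two timescale schemes and to \citet{MP} for nonlinear ones. Markov noise is treated by \citet{HDE} and \citet{WZ}.

Apart from \citet{FB}, the closest work is \citet{HLLZ}. They prove FCLTs with stationary Ornstein--Uhlenbeck limits, for martingale noise and iterates that converge to a single root. They take second and fourth moment rates as an input, prove tightness, and then use a martingale problem. They also find the slow limit on the finer scale given by the square root of the slow step size, which we do not consider. Their footnote~1 reports that Faizal and Borkar acknowledged an error in deriving the limit of the slow recursion, equation~(30) of that paper.

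The devices used below are all known. The Poisson equation is used as in \citet{BMP}. Our slow change of variables is a state dependent form of the decoupling transformation of singular perturbation theory \citep{Chang}. The auxiliary sequence of \citet{HLLZ} serves the same purpose at an equilibrium, and related eliminations appear in \citet{KT} and \citet{MP}. Local Lyapunov bounds, and the proof of stationarity by starting further in the past, can be found in \citet[Chapter 10]{KY}. Combining the martingale FCLT with a continuous solution map is standard in queueing theory \citep{PTW}. Our contribution is the corrected statement for a slow iterate that need not converge, and the short route to it.

\subsection{Problem description}

Let $z_k=(x_k,y_k)\in\R^{d_1}\times\R^{d_2}$ satisfy
\begin{equation}\label{eq:sa}
x_{k+1}=x_k+a_k\bigl(h(z_k,Y_k)+M^f_{k+1}\bigr),\qquad
y_{k+1}=y_k+b_k\bigl(g(z_k,Y_k)+M^s_{k+1}\bigr).
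\end{equation}
Here $M_k=(M^f_k,M^s_k)$ is martingale noise. The process $Y_k$ moves on a finite set $S$ according to irreducible transition probabilities $p_z(j|i)$, with stationary distributions $\pi_z$. For a function $F(z,i)$, write $\oF(z)=\sum_i\pi_z(i)F(z,i)$. The fast and slow o.d.e.s are
\begin{align}
\dot x&=\oh(x,y)\qquad(y\text{ fixed}),\label{eq:fastode}\\
\dot y&=\of(y):=\og(\lambda(y),y),\label{eq:slowode}
\end{align}
where $\lambda(y)$ is the equilibrium of \eqref{eq:fastode}.

\subsection{Technical assumptions}

Let $\F_k=\sigma(z_m,Y_m:m\le k)$. We assume the following throughout.
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} $0<b_k\le a_k<1$, $\sum b_k=\infty$, $\sum a_k^2<\infty$ and $b_k=o(a_k^{3/2})$. Both $a_{k+1}/a_k$ and $b_{k+1}/b_k$ are $1+O(b_k)$.
\item\label{H2} $\sup_k|z_k|<\infty$ a.s.
\item\label{H3} The functions $h(z,i)$, $g(z,i)$ and $p_z(j|i)$ are Lipschitz in $z$. The Jacobians of $\oh$ and $\og$ are bounded and Lipschitz.
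\item\label{H4} The map $\lambda$ is Lipschitz. For each $y$, the point $\lambda(y)$ is globally asymptotically stable for \eqref{eq:fastode}, and all eigenvalues of $A(y):=\nabla_x\oh(\lambda(y),y)$ have negative real part.
\item\label{H5} $E[M_{k+1}|\F_k]=0$ and $E[|M_{k+1}|^4|\F_k]\le K(1+|z_k|^4)$ for a constant $K$. Also $E[M^f_{k+1}(M^f_{k+1})^\top|\F_k]=Q_f(z_k)$, with $Q_f$ Lipschitz and positive definite.
\item\label{H6} Given $\F_k$, the state $Y_{k+1}$ has law $p_{z_k}(\cdot|Y_k)$ and is independent of $M^f_{k+1}$.
\end{enumerate}

\begin{remark}\label{rem:clash}
Assumption (A9) of \citet{FB} requires $h$ to be bounded. Their (A11) requires $|x(t)-\lambda(y)|\le ce^{-dt}|x(0)-\lambda(y)|$ for all solutions of \eqref{eq:fastode}. These are incompatible, because motion at bounded speed cannot halve an arbitrarily large distance in a fixed time. The natural repairs are to drop the bound on $h$, or to impose (A11) only near $\lambda(y)$.
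\end{remark}

\begin{remark}
With either repair, their (A1)--(A13) imply \ref{H1}--\ref{H6}. The ratio conditions in \ref{H1} follow from (A2) and (A3). Linearizing (A11) at $\lambda(y)$ gives $\|e^{tA(y)}\|\le ce^{-dt}$, and hence the eigenvalue condition. Assumption \ref{H6} is (A12) together with our reading of the conditional independence in (A13). The rest is contained in (A1) and (A6)--(A10). We do not need (A4), (A5) or any moments of the iterates.
\end{remark}

\subsection{Notation}

Put $\epsilon_k=b_k/a_k$ and $\delta_k=a_k+\epsilon_k$. By \ref{H1},
\begin{equation}\label{eq:delta}
\sqrt{b_k}=\sqrt{a_k\epsilon_k}\le\delta_k=o(\sqrt{a_k}).
\end{equation}
The two clocks are $t^f_n=\sum_{k<n}a_k$ and $t^s_n=\sum_{k<n}b_k$. Fix $T>0$. For $i\in\{f,s\}$, let $m^i(n)$ be the first $m$ with $t^i_m\ge t^i_n+T$. Let $\tilde y^n$ be the solution of \eqref{eq:slowode} with $\tilde y^n(0)=y_n$. The errors and their rescalings are
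\[
\beta_k=\lambda(y_k)-x_k,\qquad u_k=\frac{\beta_k}{\sqrt{a_k}},\qquad
\alpha^n_k=y_k-\tilde y^n(t^s_k-t^s_n),\qquad w^n_k=\frac{\alpha^n_k}{\sqrt{a_k}}.
\]
Define $\tilde u^n$ and $\tilde w^n$ on $[0,T]$ by linear interpolation between the values
\[
\tilde u^n(t^f_k-t^f_n)=u_k,\qquad \tilde w^n(t^s_k-t^s_n)=w^n_k\qquad(k\ge n).
\]
Thus $\tilde u^n$ runs on the fast clock, while $\tilde w^n$ and $\tilde y^n$ run on the slow clock.

For $F(z,i)$ locally Lipschitz in $z$, let $V^F$ solve the Poisson equation
\begin{equation}\label{eq:poisson}
V^F(z,i)-\sum_jp_z(j|i)V^F(z,j)=F(z,i)-\oF(z),\qquad \sum_i\pi_z(i)V^F(z,i)=0.
\end{equation}
By irreducibility, $\pi_z$ and $V^F(z,\cdot)$ are the unique solutions of finite linear systems. By Cramer's rule they are locally Lipschitz in $z$. Set
\begin{gather*}
\Gamma(z,i)=Q_f(z)+\operatorname{Cov}_{j\sim p_z(\cdot|i)}\bigl(V^h(z,j)\bigr),\qquad
G(y)=\overline\Gamma(\lambda(y),y)^{1/2},\\
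\Sigma(y)=\int_0^\infty e^{tA(y)}G(y)^2e^{tA(y)^\top}dt .
\end{gather*}
The matrices $\Gamma$ and $G$ are positive definite and locally Lipschitz.

A compact invariant set of an o.d.e.\ is \emph{internally chain transitive} if any two of its points can be joined, within the set, by finitely many arbitrarily long pieces of trajectories with arbitrarily small jumps.

\subsection{Main results}

For comparison, Theorem 3 of \citet{FB} asserts part (i) of the theorem below, together with the equations
\begin{align}
u^*(t)&=\int_0^tA(y^*(s))u^*(s)\,ds+\int_0^tG(y^*(s))\,dB(s),\label{eq:oldu}\\
w^*(t)&=\int_0^t\Bigl(\nabla\of(y^*(s))w^*(s)+\nabla_x\og\bigl(\lambda(y^*(s)),y^*(s)\bigr)u^*(s)\Bigr)ds,\label{eq:oldw}
\end{align}
where their proof takes $G$ to be a square root of the noise covariance. The correct statement is as follows.

\begin{theorem}\label{thm:main}
The laws of $(\tilde u^n,\tilde w^n,\tilde y^n)$ are tight on $C([0,T];\R^{d_1+2d_2})$. Every limit point $(u^*,w^*,y^*)$, realized on a suitable probability space, has the following properties.
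\begin{enumerate}[label=(\roman*)]
\item $y^*$ is a trajectory of \eqref{eq:slowode} in a (possibly random) internally chain transitive set.
\item There is a standard Brownian motion $B$, independent of $(y^*,u^*(0))$, such that
\begin{equation}\label{eq:newu}
u^*(t)=u^*(0)+\int_0^tA(y^*(0))u^*(s)\,ds+G(y^*(0))B(t).
\end{equation}
Given $y^*$, the law of $u^*(0)$ is $\mathcal N(0,\Sigma(y^*(0)))$.
\item $w^*\equiv0$. More precisely, the sequence $\delta_n^{-1}\max_{n\le k\le m^s(n)}|\alpha^n_k|$ is tight.
\end{enumerate}
\end{theorem}

Given $y^*$, the process $u^*$ is therefore a stationary, zero mean Gauss--Markov process, and the law of $y^*(0)$ determines the whole limit. There are three changes from \eqref{eq:oldu}--\eqref{eq:oldw}. The fast error is not reset at time $n$, so $u^*(0)\ne0$. A fast window takes vanishing slow time, so the coefficients are frozen at $y^*(0)$. Finally, the fast error averages out over a slow window. Part (iii) says that \eqref{eq:oldw} holds with $u^*$ replaced by its mean, which is zero.

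\section{Proofs}

\subsection{Preliminaries}

We quote two classical results. Neither involves two timescales.

\begin{theorem}[{\citealp[Proposition 4.1 and Theorem 5.7]{Ben}}]\label{thm:benaim}
Let $\Phi$ be a Lipschitz vector field, and let $0<\gamma_k\to0$ with $\sum\gamma_k=\infty$. Suppose that a bounded sequence satisfies $v_{k+1}=v_k+\gamma_k(\Phi(v_k)+o(1))+e_k$, where $\sum e_k$ converges. Then its set of limit points is compact, invariant and internally chain transitive for $\dot v=\Phi(v)$.
\end{theorem}

\begin{theorem}[{martingale FCLT; see \citealp[Theorem VIII.3.33]{JS}}]\label{thm:mclt}
For each $n$, let $0=t^n_0<t^n_1<\cdots\uparrow\infty$ be a deterministic grid, with mesh tending to $0$ as $n\to\infty$. Let $(D^n_k,\mathcal G^n_k)_{k\ge1}$ be square integrable vector martingale differences. Suppose that for every $t$, in probability,
\[
\sum_{k:\,t^n_k\le t}E[D^n_k(D^n_k)^\top|\mathcal G^n_{k-1}]\to tI,\qquad
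\sum_{k:\,t^n_k\le t}E[|D^n_k|^4|\mathcal G^n_{k-1}]\to0 .
\]
Then the piecewise linear process that starts at $0$ and has increment $D^n_k$ over $[t^n_{k-1},t^n_k]$ converges in law to standard Brownian motion.
\end{theorem}

We shall use two matrix functions, defined by
\[
C(y)=\nabla_x\og(\lambda(y),y)A(y)^{-1},\qquad A(y)^\top H(y)+H(y)A(y)=-I.
\]
By \ref{H4}, the Lyapunov equation has a unique solution $H(y)$, and it is positive definite. Both $C$ and $H$ are locally Lipschitz, again by Cramer's rule.

\paragraph{Localization.}
By \ref{H2}, the event $\{\sup_k|z_k|\le R\}$ has probability close to $1$ for large $R$. Whenever $R$ is fixed, we multiply $V^F$, $C$ and $H$ by compactly supported Lipschitz functions with values in $[0,1]$ that equal $1$ on the ball of radius $R$. This makes them bounded and globally Lipschitz, and changes nothing on that event. The letter $K$ and the symbol $O(\cdot)$ denote deterministic bounds that may depend on $R$ and $T$, but not on $k$ or $n$. With $N_{k+1}=1+|M_{k+1}|$, we have on $\{|z_k|\le R\}$
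\begin{equation}\label{eq:steps}
|z_{k+1}-z_k|\le Ka_kN_{k+1},\qquad |y_{k+1}-y_k|\le Kb_kN_{k+1},\qquad E[N_{k+1}^4|\F_k]\le K.
\end{equation}

\subsubsection{Decomposition}

Let $F$ be locally Lipschitz, and let $(\gamma_k)$ be either $(a_k)$ or $(b_k)$. Write
\[
V^F_k=V^F(z_k,Y_k),\qquad \zeta^F_{k+1}=V^F(z_k,Y_{k+1})-E[V^F(z_k,Y_{k+1})|\F_k].
\]
On $\{|z_k|\le R\}$, equation \eqref{eq:poisson} reads $F(z_k,Y_k)=\oF(z_k)+\zeta^F_{k+1}+V^F_k-V^F(z_k,Y_{k+1})$. By \ref{H1} and \eqref{eq:steps}, $\gamma_kV^F(z_k,Y_{k+1})=\gamma_{k+1}V^F_{k+1}+O(\gamma_ka_kN_{k+1})$. Hence, on this event,
\begin{equation}\label{eq:decomp}
\gamma_kF(z_k,Y_k)+\gamma_{k+1}V^F_{k+1}-\gamma_kV^F_k
=\gamma_k\bigl(\oF(z_k)+\zeta^F_{k+1}+O(a_kN_{k+1})\bigr).
\end{equation}
This gives the usual law of large numbers, by the argument of \citet{B97}.

\begin{lemma}\label{lem:lln}
Almost surely:
\begin{enumerate}[label=(\alph*)]
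\item the series $\sum\gamma_kM_{k+1}$ and $\sum\gamma_k(F(z_k,Y_k)-\oF(z_k))$ converge;
\item $\beta_k\to0$, and the set $\chi$ of limit points of $(y_k)$ is internally chain transitive for \eqref{eq:slowode}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Multiply the $k$th term of each of $\sum\gamma_kM_{k+1}$, $\sum\gamma_k\zeta^F_{k+1}$ and $\sum a_k^2N_{k+1}$ by $1_{\{|z_k|\le R\}}$. The first two become martingales bounded in $L^2$, and the third has finite mean. The terms $\gamma_kV_k^F$ in \eqref{eq:decomp} telescope and tend to $0$. This proves (a) on $\{\sup_k|z_k|\le R\}$, for every $R$.

(b) By (a), Theorem~\ref{thm:benaim} applies to $(z_k)$ with steps $a_k$ and field $(\oh,0)$. Each section of the limit set at a fixed $y$ is thus a compact invariant set of \eqref{eq:fastode}. It lies in $\{\lambda(y)\}$, because a globally asymptotically stable point attracts compact sets uniformly. So $\beta_k\to0$, and $\og(z_k)=\of(y_k)+o(1)$. Now apply Theorem~\ref{thm:benaim} to $(y_k)$ with steps $b_k$ and field $\of$.
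\end{proof}

\subsubsection{Iterative equations for fluctuations}

The change of variables is
\begin{equation}\label{eq:change}
X_k=\beta_k-a_kV^h_k,\qquad Z_k=y_k+b_kV^g_k+\epsilon_kC(y_k)X_k.
\end{equation}
The new noises are the martingale differences
\[
\xi_{k+1}=-M^f_{k+1}-\zeta^h_{k+1},\qquad \eta_{k+1}=M^s_{k+1}+\zeta^g_{k+1}+C(y_k)\xi_{k+1}.
\]

\begin{lemma}\label{lem:rec}
On $\{|z_k|\le R\}$,
\begin{align}
X_{k+1}&=X_k+a_k\bigl(A(y_k)X_k+\xi_{k+1}+r^f_{k+1}\bigr),& |r^f_{k+1}|&\le K(|X_k|^2+\delta_kN_{k+1}),\label{eq:X}\\
Z_{k+1}&=Z_k+b_k\bigl(\of(y_k)+\eta_{k+1}+r^s_{k+1}\bigr),& |r^s_{k+1}|&\le K(|X_k|^2+\delta_kN_{k+1}^2).\label{eq:Z}
\end{align}
On the same event, $|X_k|\le K$ and $|X_{k+1}-X_k|\le Ka_kN_{k+1}$.
\end{lemma}

\begin{proof}
Clearly $|X_k|\le K$ and $x_k=\lambda(y_k)-X_k+O(a_k)$. Taylor's formula in $x$ gives
\begin{align}
\oh(z_k)&=-A(y_k)X_k+O(|X_k|^2+a_k),\label{eq:th}\\
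\og(z_k)&=\of(y_k)-C(y_k)A(y_k)X_k+O(|X_k|^2+a_k).\label{eq:tg}
\end{align}
By \eqref{eq:sa} and \eqref{eq:decomp} with $F=h$,
\[
X_{k+1}-X_k=\lambda(y_{k+1})-\lambda(y_k)+a_k\bigl(-\oh(z_k)+\xi_{k+1}+O(a_kN_{k+1})\bigr).
\]
The increment of $\lambda$ is $O(a_k\epsilon_kN_{k+1})$, so \eqref{eq:th} gives \eqref{eq:X}. The bound on $|X_{k+1}-X_k|$ follows. Next, by \eqref{eq:decomp} with $F=g$ and by \eqref{eq:X},
\begin{align*}
Z_{k+1}-Z_k={}&b_k\bigl(\og(z_k)+C(y_k)A(y_k)X_k+\eta_{k+1}+C(y_k)r^f_{k+1}+O(a_kN_{k+1})\bigr)\\
&+\bigl(\epsilon_{k+1}C(y_{k+1})-\epsilon_kC(y_k)\bigr)X_{k+1}.
\end{align*}
In the first line, the terms linear in $X_k$ cancel by \eqref{eq:tg}. The second line is $O(b_k\epsilon_kN_{k+1}^2)$ by \eqref{eq:steps}, since $\epsilon_{k+1}/\epsilon_k=1+O(b_k)$ and $|X_{k+1}|\le KN_{k+1}$. This proves \eqref{eq:Z}.
\end{proof}

\subsection{Overview of the proof of Theorem \ref{thm:main}}

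We first show that $|X_k|^2$ has mean $O(a_k)$ outside an event of small probability. Both remainders in Lemma~\ref{lem:rec} then have mean size $O(\delta_k)$, which is negligible on the scale $\sqrt{a_k}$ by \eqref{eq:delta}. After that, \eqref{eq:Z} and \eqref{eq:X} can be treated separately, as single timescale recursions.

\subsection{Tightness for the fast timescale}

\begin{lemma}\label{lem:moment}
For every $\theta>0$ there are $R$ and an event $\Omega_0\subset\{\sup_k|z_k|\le R\}$ with $P(\Omega_0)>1-\theta$ such that $\sup_kE[|X_k|^2;\Omega_0]/a_k<\infty$.
\end{lemma}

\begin{proof}
Choose $R$ with $P(\sup_k|z_k|\le R)>1-\theta$, and put $L_k=X_k^\top H(y_k)X_k\ge0$. On $\{|z_k|\le R\}$,
\[
L_{k+1}=L_k+2X_k^\top H(y_k)(X_{k+1}-X_k)+O\bigl(a_k^2N_{k+1}^2+b_kN_{k+1}|X_{k+1}|^2\bigr),
\]
and $|X_{k+1}|^2\le K(|X_k|+a_k^2N_{k+1}^2)$. By \eqref{eq:X} and the equation for $H$,
\begin{align*}
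E[L_{k+1}|\F_k]&\le L_k-a_k|X_k|^2+Ka_k\bigl(|X_k|^3+\delta_k|X_k|+a_k\bigr)\\
&\le L_k-a_k\bigl(\tfrac34-K_0|X_k|\bigr)|X_k|^2+K_0a_k^2
\end{align*}
for a constant $K_0$. The last step uses $K\delta_k|X_k|\le\frac14|X_k|^2+K^2\delta_k^2$ and \eqref{eq:delta}.

Let $\tau$ be the first $k\ge n_0$ at which $|z_k|>R$ or $K_0|X_k|>\frac14$. Since $X_k\to0$ a.s.\ by Lemma~\ref{lem:lln}, we can choose $n_0$ so that $\Omega_0=\{\sup_k|z_k|\le R,\ \tau=\infty\}$ has probability greater than $1-\theta$. As $H$ is bounded, there is $\kappa\in(0,1)$ such that
\[
E[L_{k+1}|\F_k]\le(1-2\kappa a_k)L_k+K_0a_k^2\qquad\text{on }\{k<\tau\},\ k\ge n_0.
\]
The numbers $\ell_k=E[L_k;k<\tau]/a_k$, $k\ge n_0$, are finite. Since $a_k/a_{k+1}=1+o(a_k)$, for all large $k$ we get
\[
\ell_{k+1}\le(1-\kappa a_k)\ell_k+2K_0a_k\le\max(\ell_k,\,2K_0/\kappa).
\]
So $(\ell_k)$ is bounded. Finally, $|X_k|^2\le KL_k$ on $\Omega_0$.
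\end{proof}

Write $E_0[\,\cdot\,]=E[\,\cdot\,;\Omega_0]$, and from now on allow $K$ to depend on $\theta$. By Lemmas~\ref{lem:rec} and~\ref{lem:moment},
\begin{equation}\label{eq:means}
E_0|X_k|^2\le Ka_k,\qquad E_0|r^f_{k+1}|+E_0|r^s_{k+1}|\le K\delta_k.
\end{equation}
Since $\theta$ is arbitrary, it is enough to prove tightness or convergence in probability on $\Omega_0$. In particular, $u_k=X_k/\sqrt{a_k}+O(\sqrt{a_k})$ is a tight sequence.

\subsection{Characterizing the limit for the slow timescale}

Let $m=m^s(n)$, so that $\sum_{k=n}^{m-1}b_k\le T+1$. By \ref{H1}, the ratios $a_k/a_n$ and $b_k/b_n$ lie in $[1/K,K]$ for $n\le k\le m$. On $\Omega_0$ we have $|Z_k-y_k|\le K\epsilon_k$, and an Euler step of length $b_k$ for $\tilde y^n$ has error $O(b_k^2)$. Sum \eqref{eq:Z} and subtract these Euler steps. Since $\of$ is Lipschitz, we get on $\Omega_0$, for $n\le j\le m$,
\[
|\alpha^n_j|\le K\sum_{k=n}^{j-1}b_k|\alpha^n_k|+\Lambda_n,\qquad
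\Lambda_n:=K\epsilon_n+\max_{n\le l\le m}\Bigl|\sum_{k=n}^{l-1}b_k\eta_{k+1}1_{\{|z_k|\le R\}}\Bigr|+\sum_{k=n}^{m-1}b_k|r^s_{k+1}|.
\]
By Doob's inequality, the middle term of $\Lambda_n$ has mean at most $K(\sum_{k=n}^{m-1}b_k^2)^{1/2}\le K\sqrt{b_n}$. So $E_0\Lambda_n\le K\delta_n$ by \eqref{eq:delta} and \eqref{eq:means}. The discrete Gronwall inequality now gives
\begin{equation}\label{eq:slowbound}
E_0\Bigl[\max_{n\le k\le m^s(n)}|\alpha^n_k|\Bigr]\le K\delta_n=o(\sqrt{a_n}).
\end{equation}
Hence $\tilde w^n\to0$ uniformly in probability, and (iii) holds.

The path $\tilde y^n$ is a fixed continuous function of $y_n$, and $(y_n)$ is tight. So $(\tilde y^n)$ is tight, and its limit points solve \eqref{eq:slowode}. Regard $\chi$ as a random element of the Polish space of nonempty compact sets with the Hausdorff metric. In this space the internally chain transitive sets form a closed subset, by continuity of the flow. Pass to a further subsequence along which our processes converge jointly with $\chi$. The limit $\chi^*$ has the law of $\chi$, so it is internally chain transitive. It contains $y^*(0)$, because $\operatorname{dist}(y_n,\chi)\to0$ a.s. Its invariance gives (i).

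\subsection{Characterizing the limit for the fast timescale}

Let $W^n$ be the piecewise linear process with $W^n(t^f_j-t^f_n)=\sum_{k=n}^{j-1}\sqrt{a_k}\,\xi_{k+1}$. Here $\xi$ is defined without the cutoff, which makes no difference on $\Omega_0$.

\paragraph{Step 1: a linear equation.}
We claim that
\begin{equation}\label{eq:linear}
\tilde u^n(t)=u_n+\int_0^tA(y_n)\tilde u^n(s)\,ds+W^n(t)+\mathcal E^n(t),\qquad
\sup_{t\le T}|\mathcal E^n(t)|\to0\text{ in probability}.
\end{equation}
Let $\Delta_n=\max_{n\le k\le m^f(n)}|y_k-y_n|$. The steps $b_k$ in a fast window sum to at most $(T+1)\sup_{k\ge n}\epsilon_k$, so $E_0\Delta_n^2\to0$ by \eqref{eq:steps}. Put $U_k=X_k/\sqrt{a_k}$ and divide \eqref{eq:X} by $\sqrt{a_k}$. Since $X_{k+1}/\sqrt{a_k}=(1+O(b_k))U_{k+1}$, we have on $\Omega_0$, for $n\le k<m^f(n)$,
\begin{gather*}
U_{k+1}=U_k+a_kA(y_n)U_k+\sqrt{a_k}\,\xi_{k+1}+a_kq^n_k,\\
|q^n_k|\le K\Delta_n|U_k|+K\epsilon_k|U_{k+1}|+|r^f_{k+1}|/\sqrt{a_k}.
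\end{gather*}
By \eqref{eq:means}, \eqref{eq:delta} and the Cauchy--Schwarz inequality, $\max_kE_0|q^n_k|\to0$. In particular $E_0|U_{k+1}-U_k|\le K\sqrt{a_k}$. Sum the recursion, interpolate, and use $|U_k-u_k|\le K\sqrt{a_k}$. This gives
\[
E_0\sup_{t\le T}|\mathcal E^n(t)|\le K\sup_{k\ge n}\sqrt{a_k}+K\sum_{k=n}^{m^f(n)-1}a_kE_0\bigl[|q^n_k|+|U_{k+1}-U_k|\bigr]\to0,
\]
which proves \eqref{eq:linear}.

\paragraph{Step 2: the noise.}
Let $B^n=G(y_n)^{-1}W^n$. By \ref{H5} and \ref{H6}, $E[\xi_{k+1}\xi_{k+1}^\top|\F_k]=\Gamma(z_k,Y_k)$. Fix $t$ and sum over the $k\ge n$ with $t^f_{k+1}-t^f_n\le t$. Then, in probability,
\[
\sum a_k\Gamma(z_k,Y_k)=\sum a_k\overline\Gamma(z_k)+o(1)=tG(y_n)^2+o(1).
\]
The first equality is Lemma~\ref{lem:lln}(a). The second holds because $\beta_k\to0$ and $\Delta_n\to0$, where we may take $T\ge t$. By \ref{H2} and \ref{H5}, almost surely $G(y_n)^{-1}$ stays bounded and $\sum a_k^2E[|\xi_{k+1}|^4|\F_k]\to0$. So Theorem~\ref{thm:mclt} shows that $B^n$ converges in law to a standard Brownian motion $B$. (To make the increments square integrable, multiply the $k$th by $1_{\{|z_n|\le n,\,|z_k|\le n\}}$. Almost surely this changes nothing for large $n$.)

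The hypotheses of Theorem~\ref{thm:mclt} remain true under $P(\,\cdot\,|\mathcal A_n)$, for any events $\mathcal A_n\in\F_n$ with probabilities bounded away from $0$. Along a subsequence on which $(y_n,u_n,B^n)$ converges in law, take $\mathcal A_n=\{(y_n,u_n)\in D\}$, where $D$ is any continuity set of positive limiting mass. It follows that $B$ is independent of $(y^*(0),u^*(0))$, and hence of $(y^*,u^*(0))$.

The equation $v(t)=\phi(t)+\int_0^tA(y)v(s)\,ds$ has the unique solution
\[
\Psi(y,\phi)(t)=\phi(t)+\int_0^tA(y)e^{(t-s)A(y)}\phi(s)\,ds,
\]
and $\Psi$ is jointly continuous for the uniform norm. By \eqref{eq:linear},
\[
\tilde u^n=\Psi\bigl(y_n,\;u_n+G(y_n)B^n+\mathcal E^n\bigr).
\]
Since $(y_n,u_n,B^n)$ is tight, so is $(\tilde u^n)$, and the continuous mapping theorem gives \eqref{eq:newu}.

\paragraph{Step 3: the initial law.}
Suppose that $(y_n,u_n)$ converges in law to $(y^*(0),u^*(0))$ along a subsequence. Fix $t>0$, and let $n'$ be the last index with $t^f_n-t^f_{n'}\ge t$. Then $n'\to\infty$, $t^f_n-t^f_{n'}\to t$, and $y_n-y_{n'}\to0$ in probability. Apply Steps 1 and 2, with $T=t+1$, to the windows starting at $n'$, and pass to a further subsequence. Since $u_n=\tilde u^{n'}(t^f_n-t^f_{n'})$, the pair $(y^*(0),u^*(0))$ has the law of
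\[
\Bigl(y',\ e^{tA(y')}u'+\int_0^te^{(t-s)A(y')}G(y')\,dB'(s)\Bigr).
\]
Here $y'$ has the law of $y^*(0)$, the vector $u'$ is a limit point in law of $(u_k)$, and $B'$ is a Brownian motion independent of both. Now let $t\to\infty$. The law of $y'$ does not depend on $t$, and the laws of $u'$ form a tight family. So $e^{tA(y')}u'\to0$ in probability, by \ref{H4}. Given $y'$, the integral is a centred Gaussian vector whose covariance tends to $\Sigma(y')$. This proves (ii) and completes the proof of Theorem~\ref{thm:main}.\qed

\section{A case in which the printed equations fail}\label{sec:example}

Let $S$ be a single point, $d_1=1$ and $d_2=2$. Take $a_k=\frac12(k+1)^{-3/5}$ and $b_k=\frac1{100}(k+1)^{-19/20}$, which belong to the family in Remark 1 of \citet{FB}. Let $\of$ be smooth and compactly supported, and given in polar coordinates by $\dot\varrho=1-\varrho$, $\dot\psi=1$ on the annulus $\frac12\le\varrho\le\frac32$. With $e_1=(1,0)$, put
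\[
h(x,y)=-x\quad\text{or}\quad h(x,y)=-\tanh x,\qquad g(x,y)=\of(y)+\tfrac18(\tanh x)e_1.
\]
The two choices of $h$ correspond to the two repairs in Remark~\ref{rem:clash}. With independent symmetric signs $\omega_k,\omega'_k,\omega''_k$, let
\[
M^f_{k+1}=\sigma(y_k)\omega_{k+1},\qquad \sigma(y)=\tfrac16\bigl(2+\sin(y\cdot e_1)\bigr),\qquad M^s_{k+1}=\tfrac1{12}(\omega'_{k+1},\omega''_{k+1}).
\]
Start at $x_0=0$ and $y_0=e_1$. By induction $|x_k|\le1$, since $\sigma\le\frac12<\tanh1$. Also $y_k$ never leaves the annulus, because there
\[
\bigl||y_{k+1}|-1\bigr|\le(1-b_k)\bigl||y_k|-1\bigr|+\tfrac14b_k+3b_k^2\le\tfrac12 .
\]
Thus (A1)--(A13) hold, with the corresponding repair.

Here $\lambda=0$, $A=-1$ and $G=\sigma$. The unit circle is the only nonempty compact invariant set in the annulus, so $y^*$ rotates around it. Theorem~\ref{thm:main} shows that each of the three corrections is needed.
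\begin{enumerate}
\item Given $y^*$, the value $u^*(0)$ is Gaussian with variance $\sigma(y^*(0))^2/2>0$. Equation \eqref{eq:oldu} forces $u^*(0)=0$.
\item The quadratic variation of $u^*$ is $t\sigma(y^*(0))^2$. Even with an initial value added, \eqref{eq:oldu} would make it $\int_0^t\sigma(y^*(s))^2ds$, which is not linear in $t$.
\item Since $w^*\equiv0$ and $\nabla_x\og(0,y)=e_1/8$, equation \eqref{eq:oldw} would force $u^*\equiv0$.
\end{enumerate}

\section{A central limit theorem}

The pointwise limit theorem sketched in Section 4 of \citet{FB} survives the corrections.

\begin{corollary}
Suppose also that $a_{k+1}/a_k=1+o(b_k)$, which is their (A3), and that all solutions of \eqref{eq:slowode} satisfy $|y(t)-y^\circ|\le ce^{-dt}|y(0)-y^\circ|$ for some point $y^\circ$ and constants $c,d>0$. Then
\[
\frac{y_n-y^\circ}{\sqrt{a_n}}\to0\ \text{ in probability},\qquad
\frac{\lambda(y^\circ)-x_n}{\sqrt{a_n}}\to\mathcal N(0,\Sigma(y^\circ))\ \text{ in law}.
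\]
\end{corollary}

\begin{proof}
Choose $t$ with $ce^{-dt}\le\frac14$, and let $n'$ be the last index with $t^s_n-t^s_{n'}\ge t$. Then $n'\to\infty$ and $a_{n'}/a_n\to1$. By \eqref{eq:slowbound} with $T=t+1$, the finite numbers $v_n=E_0|y_n-y^\circ|/\sqrt{a_n}$ satisfy $v_n\le\frac12v_{n'}+o(1)$ for large $n$. So $(v_n)$ is bounded, and taking upper limits gives $v_n\to0$. This is the first claim. As $\lambda$ is Lipschitz, $(\lambda(y^\circ)-x_n)/\sqrt{a_n}-u_n\to0$ in probability, and Theorem~\ref{thm:main}(ii) gives the second.
\end{proof}

\end{document}
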